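# On the Shortest Dither Period of Extremum Seeking with Bounded Gradient Distortion under Slowly Varying Delay Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent designs for $n$-dimensional extremum seeking (ES) under a delay uncertainty of size $\bar d$ use a dither period of at least $n\bar d$. Is this due to the size of the uncertainty or to its speed? We answer this question for the classical loop with periodic dithers and linear demodulation. We require the averaged matrix that multiplies the gradient to have symmetric part at least $I$ and norm at most $\kappa$. If the delay varies at rate at most $\rho$ and $2\le\kappa\le1/\rho$, we determine the shortest period up to absolute constants. For fixed $\kappa\ge2$ and small $\rho$, it is of order
$$\bar d\,\max\Big\{1,\ n\,\frac{\ln\ln(1/\rho)}{\ln(1/\rho)}\Big\}.$$
For a constant uncertainty, the averaged matrix can be made exactly $I$ if and only if the period exceeds $n\bar d$, whereas any $\kappa>1$ permits every period above $\bar d$. The price is sensitivity to measurement disturbance. For fixed $\kappa>1$ and period $r\bar d$, with $r>1$ fixed and not an integer, the optimal disturbance gain is $(n!)^{1/\lfloor r\rfloor}e^{O(n)}$. With small enough adaptation gain, dither amplitude and disturbance, the designs give local practical stability for nonlinear static maps under any additional known constant delay.

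## 1. Introduction

Extremum seeking optimizes an unknown map by perturbing its input and correlating the output with a second periodic signal. Its stability theory starts with [1], and quantitative bounds were obtained by the time-delay approach in [2]. A known constant delay can be compensated by a predictor [3] or absorbed by a small gain [4]. Robustness of predictors to a small delay mismatch is studied in [5].

An uncertain delay is harder, because the demodulator no longer knows which perturbation produced the current measurement. Two recent multivariable designs handle arbitrary variation within a range $\bar d$:

- The first uses slow sinusoids. For quadratic maps in discrete time, Jbara, Fridman and Yang [6] take a period that is a large multiple of $n\bar d$.
- The second uses guard intervals. For non-quadratic maps, Li, Zhu and Su [7] use square waves and switch the demodulator off after each jump. Their design needs a period above $2^n\bar d$, and their theorem is stated for periods above $2^{n+1}\bar d$.

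Neither design uses the speed of the uncertainty. Yet a miscalibrated transport delay is constant, and a drifting one changes very little in a period. This leads to our question: *how short can the period be if the uncertainty in [7] has rate at most $\rho$, and what does a short period cost?*

We optimize over all periodic dither pairs that distort the gradient by at most a factor $\kappa$, in the sense of Definition 1. Theorem 1 shows that such pairs give practical stability. Theorem 2 treats constant uncertainty. It gives the exact threshold for undistorted demodulation and, at fixed non-integer ratios of period to uncertainty, the factorial growth of the optimal disturbance gain. Theorem 3 gives the shortest period, up to absolute constants, for all $n$ and $2\le\kappa\le1/\rho$. For small $\rho$ this period is below $n\bar d$, which is impossible for any pair in this class under arbitrary variation (Remark 1).

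The construction keeps the guard intervals of [7] and replaces the plateaus by real exponential ramps. That a delay acts diagonally on exponentials behind a guard interval is the principle of the cyclic prefix in communications [8]. The lower bounds rest on determinants of the transformed cross-correlation matrix. The closest bound we know is that of Tang, Fan and Matsufuji [9] for zero-correlation-zone sequences. There the shifted signals must be orthogonal, so a dimension count applies. Here they may be linearly dependent, and the analogous bound on the period fails as soon as $\kappa>1$.

**Notation:** $|\cdot|$ is the Euclidean norm or the induced matrix norm, and $e_i$ are the coordinate vectors. For a real or complex square matrix, $\operatorname{sym}X=(X+X^{\rm T})/2$. Inequalities between real symmetric matrices are in the sense of quadratic forms.

## 2. Extremum Seeking with General Dithers

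As in [7], the output of a static map $q:\mathbb R^n\to\mathbb R$ is measured with a disturbance $|\nu(t)|\le\nu^*$ and a delay
$$h(t)=D+d(t),\qquad 0\le d(t)\le\bar d,$$
where $D\ge0$ and $\bar d>0$ are known. Let $\mathcal D_\rho$ be the set of $\rho$-Lipschitz functions $d:\mathbb R\to[0,\bar d]$. Thus $\mathcal D_0$ consists of the unknown constants.

A *dither pair* of period $\varepsilon$ consists of bounded, piecewise continuous, $\varepsilon$-periodic signals $S,M:\mathbb R\to\mathbb R^n$ with $\int_0^\varepsilon M=0$. The controller is
$$\theta(t)=\hat\theta(t)+aS(t),\qquad \dot{\hat\theta}(t)=\frac ka\,M(t-D)\big[q(\theta(t-h(t)))+\nu(t)\big],\tag{1}$$
with $k,a>0$. Define the averaged matrix and the *disturbance gain* by
$$A[d]=\frac1\varepsilon\int_0^\varepsilon M(t)S^{\rm T}(t-d(t))\,dt,\qquad \Gamma=\sup_t|S(t)|\cdot\frac1\varepsilon\int_0^\varepsilon|M(t)|\,dt.$$
For a constant $d\equiv u\in\mathbb R$ we write $A(u)$. Note that $|A(u)|\le\Gamma$ for every real $u$.

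**Definition 1.** A pair is *$(\rho,\kappa)$-admissible* if
$$\operatorname{sym}A[d]\ge I,\qquad |A[d]|\le\kappa\qquad\text{for all }d\in\mathcal D_\rho.\tag{2}$$
The infimum of the periods of such pairs is $\varepsilon^*(n,\rho,\kappa)$.

To first order, one period moves the estimate by $k\varepsilon A[d]\nabla q$. So (2) is the usual requirement on a gradient-related direction [10]: the output rises by at least $k\varepsilon|\nabla q|^2$, with a step no longer than $\kappa k\varepsilon|\nabla q|$. The square waves of [7] have $A[d]=I$ for all $d$, and $\Gamma=n$.

**Remark 1.** Since $M$ has zero mean, $\int_0^\varepsilon A(u)\,du=0$. Hence every admissible pair has
$$\varepsilon>\bar d.\tag{3}$$
Without a rate bound, $\varepsilon\le n\bar d$ is impossible. Indeed, the delay $d(t)=t\bmod\bar d$ then gives $A[d]=\sum_{i=0}^{n-1}m_iS^{\rm T}(i\bar d)$ with $\sum m_i=0$, and this matrix is singular.

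**Assumption 1.** The map $q$ is $C^2$ near the ball $|\theta-\theta^*|\le\sigma+a$, on which $|q|\le q_0$ and $|\nabla^2q|\le L$. Moreover, $\nabla q(\theta^*)=0$ and, for some $\mu>0$,
$$x^{\rm T}\nabla q(\theta^*+x)\le-\mu|x|^2\qquad\text{for }|x|\le\sigma.$$

Rescale $S$ and $M$ by reciprocal factors so that $\sup|S|=1$. Put $t_j=D+j\varepsilon$ and
$$\omega=\frac{k\Gamma}{a}(q_0+\nu^*)(D+\bar d+\varepsilon),\qquad E=\Gamma\Big(\frac{\nu^*}a+\frac{La}2+\frac{L(\sigma+a)\omega}a\Big),\qquad\delta=\frac{k\mu^2}{2L}.$$

**Theorem 1.** *Under Assumption 1, consider (1) with a $(\rho,\kappa)$-admissible pair and $d\in\mathcal D_\rho$. Let $\hat\theta$ be held constant until $t_1$, with $|\hat\theta(t_1)-\theta^*|\le\sigma_0$. If*
$$4k\varepsilon L\kappa^2\le1,\qquad\sqrt{L/\mu}\,(\sigma_0+2E/\mu)+\omega<\sigma,\tag{4}$$
*then, for $j\ge1$ and $t\in[t_j,t_{j+1}]$,*
$$|\hat\theta(t)-\theta^*|\le\sqrt{L/\mu}\,\big(\sigma_0e^{-\delta(j-1)\varepsilon}+2E/\mu\big)+\omega.\tag{5}$$
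*If $\sigma_0<\sigma\sqrt{\mu/L}$, then for any $D$ one can satisfy (4), with an arbitrarily small ultimate bound, by taking first $a$ and then $k,\nu^*$ small enough.*

*Proof:* See Appendix A.

**Remark 2.** The factor $\Gamma$ in (5) reflects the true behaviour of the loop. Take $q=-|\theta-\theta^*|^2/2$, $d\equiv u$ and $\nu(t)=\pm\nu^*\operatorname{sign}M_i(t-D)$, where $i$ maximizes $\int_0^\varepsilon|M_i|$. While the error stays in the ball of radius $\sigma$, the computation leading to (a.1) shows that $x_j=\hat\theta(t_j)-\theta^*$ satisfies
$$x_{j+1}-x_j=k\varepsilon\big(-A(u)x_j+v_0\pm v+O(k)\big).$$
Here $v_0,v$ are fixed vectors and $|v|\ge\Gamma\nu^*/(na)$. Average over $j$. For one of the two signs, either the error leaves the ball or
$$\limsup_j|x_j|\ge\frac{\Gamma\nu^*}{\kappa na}-O(k).$$

Rescaling time preserves $\rho$, $\kappa$, $\Gamma$ and $\varepsilon/\bar d$. In the derivations of Sections 3–4 and Appendices B–C we therefore take $\bar d=1$.

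## 3. Extremum Seeking with Constant Uncertainty

We begin with $\rho=0$. Choose positive integers $m,J$ with $mJ\ge n$, and numbers $\gamma,\vartheta>0$. We build a pair in dimension $mJ$. Deleting the surplus coordinates preserves (2) and does not increase $\Gamma$.

Split the period $\varepsilon=J(1+\gamma)$ into $J$ slots, each with local time $v\in[-1,\gamma)$. In each slot its own group of $m$ coordinates is active, and the other components of $S$ and $M$ vanish. Put
$$\lambda=\frac\vartheta m,\qquad\Delta=\frac\gamma{m+1},\qquad z_j=e^{j\lambda\Delta}\quad(0\le j\le m),$$
and expand the Lagrange polynomials
$$\mathcal L_i(z)=\prod_{0\le j\le m,\ j\ne i}\frac{z-z_j}{z_i-z_j}=\sum_{p=0}^mc_{ip}z^p.$$
The active components, $1\le i\le m$, are
$$S_i(v)=e^{i\lambda v},\qquad M_i(v)=\begin{cases}0,&v\in[-1,0),\\[2pt]\dfrac{\varepsilon\,e^{i\lambda}c_{ip}}{\int_0^\Delta e^{i\lambda\tau}d\tau},&v\in[p\Delta,(p+1)\Delta),\ 0\le p\le m.\end{cases}\tag{6}$$
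For $0\le j\le m$, the identity $\mathcal L_i(z_j)=\delta_{ij}$ gives
$$\frac1\varepsilon\int_0^\gamma M_i(v)e^{j\lambda(v-u)}dv=\delta_{ij}\,e^{i\lambda(1-u)}.$$
The case $j=0$ shows that $M$ has zero mean. Wherever $M\ne0$, the delayed time lies in the same slot. So $A(u)$ is block diagonal for $u\in[0,1]$, with blocks
$$I\le\operatorname{diag}\big(e^{\lambda(1-u)},\dots,e^{m\lambda(1-u)}\big)\le e^\vartheta I.\tag{7}$$
The pair is therefore $(0,e^\vartheta)$-admissible, however large $m$ is.

To bound its gain we use the standard estimate for inverse Vandermonde matrices [11]. Since $z_j\le e^{\vartheta\Delta}$ and $|z_i-z_j|\ge|i-j|\lambda\Delta$,
$$\sum_p|c_{ip}|=\prod_{j\ne i}\frac{1+z_j}{|z_i-z_j|}\le\frac{2^me^{\vartheta\gamma}}{(\lambda\Delta)^m\,i!\,(m-i)!}.$$
Sum over $i$, and use $m!\ge(m/e)^m$ and $|S|\le\sqrt m\,e^{\vartheta\gamma}$. This yields
$$\sup|S|\cdot\frac1\varepsilon\int_{\rm slot}|M|\le\Pi\triangleq\sqrt m\,e^{\vartheta(1+2\gamma)}\Big(\frac{4e(m+1)}{\vartheta\gamma}\Big)^m,\qquad\Gamma\le J\Pi.\tag{8}$$

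The growth $m^m$ cannot be avoided by choosing other waveforms. The reason is the following identity.

**Lemma 1.** *Let $B$ be an $\varepsilon$-periodic $C^1$ function with values in $\mathbb R^{n\times n}$ and zero mean. Suppose all its Fourier coefficients have rank at most one. With $\Sigma=\{u\in[0,\infty)^n:\sum u_i\le\varepsilon\}$,*
$$(-1)^n\det B(0)=\frac1\varepsilon\int_\Sigma\Big(\varepsilon-\sum_iu_i\Big)\det\big[B'(u_1)e_1,\dots,B'(u_n)e_n\big]\,du.\tag{9}$$

*Proof:* Fejér means converge in $C^1$ and preserve the hypotheses. So we may assume that $B(u)=\sum_{p\ne0}B_pe^{s_pu}$ is a finite sum, with $s_p=2\pi\mathrm ip/\varepsilon$. The Laplace transform of $B'$ is the rational function
$$\Phi(s)=\sum_{p\ne0}\frac{s_pB_p}{s-s_p},\qquad\Phi(0)=-B(0).$$
Each residue has rank at most one, so $\det\Phi$ has only simple poles. By partial fractions, $\det\Phi(s)/s$ is the transform of an $\varepsilon$-periodic function $f$ with mean $\det(-B(0))$. On the other hand, multilinearity in the columns and the convolution theorem give
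$$f(t)=\int_{u_i\ge0,\ \sum u_i\le t}\det[B'(u_1)e_1,\dots,B'(u_n)e_n]\,du.$$
Averaging over $t\in[0,\varepsilon]$ proves (9). ∎

The weight in (9) has total mass $\varepsilon^n/(n+1)!$. If the left side is not small, the integrand must compensate for this factorial.

**Theorem 2.** *Consider dither pairs of period $\varepsilon=r\bar d$.*

*(a) A pair with $A(u)=I$ for all $u\in[0,\bar d]$ exists if and only if $r>n$.*

*(b) For any $n$ and any $\kappa>1$, a $(0,\kappa)$-admissible pair exists if and only if $r>1$. With $J=\lfloor r\rfloor$, every such pair satisfies*
$$\Gamma^J\ge(n+1)!\,\Big(\frac{J+1-r}{2\kappa r(J+1)}\Big)^n.\tag{10}$$

*(c) Fix $\kappa>1$ and a non-integer $r>1$. As $n\to\infty$, the infimum of $\Gamma$ over all $(0,\kappa)$-admissible pairs is*
$$(n!)^{1/\lfloor r\rfloor}\,e^{O(n)}.$$

*Proof:* See Appendix B.

Thus the leading exponent is a staircase in the period. Passing from $1.1\bar d$ to $1.9\bar d$ leaves it unchanged, while passing on to $2.1\bar d$ halves it.

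## 4. Extremum Seeking with Slowly Varying Uncertainty

Now use the pair (6) with $d\in\mathcal D_\rho$. The matrix $A[d]$ is still block diagonal. In each slot, compare $d$ with its value $u$ at $v=\gamma/2$. On the support of $M$ the difference is at most $\rho\gamma/2$, and inside the slot $|S'|\le\vartheta|S|$. By (8), each block differs from the diagonal matrix in (7) by at most
$$\eta=\tfrac12\rho\gamma\vartheta\Pi$$
in norm. Consequently, if $\eta<1$,
$$\Big(S,\frac M{1-\eta}\Big)\ \text{ is }\ \Big(\rho,\frac{e^\vartheta+\eta}{1-\eta}\Big)\text{-admissible}.\tag{11}$$
One guard interval can therefore serve $m$ coordinates as long as $\rho$ is below roughly $(\vartheta/m)^m$. The next theorem shows that no admissible pair improves the resulting period by more than a constant factor.

**Theorem 3.** *(a) For fixed $n$ and $\kappa>1$, $\varepsilon^*(n,\rho,\kappa)\to\bar d$ as $\rho\to0$.*

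*(b) Let $\rho>0$ and $2\le\kappa\le1/\rho$, and put*
$$N=\frac{\ln(1/\rho)}{1+\ln\big(\ln(1/\rho)/\ln\kappa\big)}.$$
*Then, for every $n\ge1$,*
$$\max\Big\{1,\frac n{1200\,N}\Big\}\ \le\ \frac{\varepsilon^*(n,\rho,\kappa)}{\bar d}\ \le\ 2+\frac{320\,n}N.\tag{12}$$

*Proof:* See Appendix C.

**Remark 3.** The constants in (12) are not optimized. For fixed $\kappa\ge2$ and $\rho\to0$, we have $N\sim\ln(1/\rho)/\ln\ln(1/\rho)$. Allowing a distortion as large as $\kappa=1/\rho$ only removes the double logarithm. If $\kappa>1/\rho\ge2$, applying (12) with the smaller rate $1/\kappa$ still gives $\varepsilon\ge n\bar d/(1200\ln\kappa)$.

## 5. Example

Take $m=2$, $\gamma=1/2$ and $\vartheta=\ln4$, with time in units of $\bar d$. In each slot $S(v)=(2^v,4^v)^{\rm T}$, and $M$ consists of three pulses of width $1/6$. To two decimals,
$$(c_{1p})=(-74.85,\ 134.25,\ -59.41),\qquad(c_{2p})=(31.42,\ -59.41,\ 27.99).$$
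Hence $\varepsilon^{-1}\int_{\rm slot}|M|\le2\cdot269+4\cdot119=1014$, while $|S|\le\sqrt6$ and $|S'|\le2.95$. With these values, the argument for (11) applies with $\eta=750\rho$. For $\rho=10^{-4}$ it gives $\kappa\le4.5$ and $\Gamma\le2700\lceil n/2\rceil$.

| Design | $n$ | Delay rate | $\varepsilon/\bar d$ | $\kappa$ | $\Gamma$ |
|---|---|---|---|---|---|
| [7, Theorem 2] | 2 | arbitrary | $>8$ | 1 | 2 |
| (6) | 2 | $\le10^{-4}$ | 1.5 | 4.5 | $\le2700$ |
| [7, Theorem 2] | 10 | arbitrary | $>2048$ | 1 | 10 |
| (6) | 10 | $\le10^{-4}$ | 7.5 | 4.5 | $\le13500$ |

Both ramp periods are below $n\bar d$. By Remark 1 and Theorem 2(a), such periods need both a restriction on the variation of the delay and some distortion. The square waves of [7] have a far smaller disturbance gain. They also cancel the Hessian term in the averaged update, which (6) is not designed to do.

## 6. Conclusion

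For periodic ES with linear demodulation and gradient distortion $2\le\kappa\le1/\rho$, the rate of the delay determines, up to constants, how many coordinates can share one uncertainty interval. For fixed $\kappa$ and small $\rho$, that number is of order $\ln(1/\rho)/\ln\ln(1/\rho)$. For a constant uncertainty it is unlimited, but at a fixed period the disturbance gain grows factorially with the dimension. We have not determined the shortest period when no bound is placed on $\kappa$, or the exponent in Theorem 2(c) at integer $r$. The lower bounds do not cover nonlinear demodulators.

## Appendix A. Proof of Theorem 1

Write $x=\hat\theta-\theta^*$, $x_j=x(t_j)$ and $g_j=\nabla q(\theta^*+x_j)$. Suppose inductively that $|x|<\sigma$ up to $t_j$ and that $|x_j|+\omega<\sigma$. By (4), this holds for $j=1$.

While $|x|\le\sigma$, the variation of $x$ over one period is at most $k\varepsilon\Gamma(q_0+\nu^*)/a$. So $|x|<\sigma$ on $[t_j,t_{j+1}]$, and on this interval both $|x(t)-x_j|$ and $|x(t-h(t))-x_j|$ are at most $\omega$. Taylor's formula gives
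$$\big|q(\theta(t-h(t)))-q(\theta^*+x_j)-aS^{\rm T}(t-h(t))g_j\big|\le L(\sigma+a)\omega+La^2/2.$$
Integrating (1) over the period, and using $\int_0^\varepsilon M=0$, we obtain
$$x_{j+1}=x_j+k\varepsilon(A_jg_j+w_j),\qquad|w_j|\le E,\tag{a.1}$$
where $A_j=A[d(t_j+\cdot)]$ satisfies (2).

Let $W_j=q(\theta^*)-q(\theta^*+x_j)$. Assumption 1 gives
$$\tfrac\mu2|x_j|^2\le W_j\le\tfrac L2|x_j|^2,\qquad|g_j|^2\ge\mu^2|x_j|^2\ge2\mu^2W_j/L.$$
By (2), (4) and $|g_j|E\le|g_j|^2/4+E^2$,
$$\begin{aligned}W_{j+1}&\le W_j-k\varepsilon|g_j|^2+k\varepsilon|g_j|E+L(k\varepsilon)^2(\kappa^2|g_j|^2+E^2)\\&\le W_j-\tfrac12k\varepsilon|g_j|^2+\tfrac54k\varepsilon E^2\le(1-2\delta\varepsilon)W_j+\tfrac54k\varepsilon E^2.\end{aligned}$$
Iteration yields
$$|x_{j+1}|^2\le\frac L\mu\Big(\sigma_0^2e^{-2\delta j\varepsilon}+\frac{5E^2}{2\mu^2}\Big).$$
With (4), this closes the induction and proves (5). Finally, for fixed $a$, letting $k,\nu^*\to0$ gives $\omega\to0$ and $E\to\Gamma La/2$. This proves the last assertion. ∎

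## Appendix B. Proof of Theorem 2

The function $A(u)$ is continuous and periodic. Its Fourier coefficients $\hat M_p\hat S_{-p}^{\rm T}$ have rank at most one, and the coefficient with $p=0$ vanishes. For $0<\zeta<1$, Lemma 1 therefore applies to
$$B(u)=\frac1\zeta\int_0^\zeta A(u+v)\,dv,\qquad B'(u)=\frac{A(u+\zeta)-A(u)}\zeta.$$
Note that $|B'|\le2\Gamma/\zeta$ everywhere.

**(a)** Suppose that $A=I$ on $[0,1]$ and $\varepsilon\le n$. Then $B(0)=I$ and $B'=0$ on $[0,1-\zeta]$. The integrand in (9) vanishes unless every $u_i$ exceeds $1-\zeta$. That part of $\Sigma$ is empty or a translated simplex of side at most $n\zeta$. Hadamard's inequality gives
$$1\le\Big(\frac{2\Gamma}\zeta\Big)^n\frac{(n\zeta)^{n+1}}{\varepsilon\,(n+1)!}.$$
The right side tends to zero with $\zeta$, a contradiction.

Conversely, let $1<l<\varepsilon/n$. Put $S=e_i$ on $[(i-1)l,il)$ for $1\le i\le n$. On $[nl,\varepsilon)$, give $S$ the constant value that makes its mean zero. Put $M_0=\varepsilon e_i/(l-1)$ on $[(i-1)l+1,il)$ and $M_0=0$ elsewhere, and let $M$ be $M_0$ minus its mean. For a constant delay the subtracted mean contributes nothing, because $S$ has zero mean. Hence $A=I$ on $[0,1]$.

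**(b)** Necessity of $r>1$ is (3). For sufficiency use (6) with one slot, $m=n$, $\gamma=r-1$ and $\vartheta=\ln\kappa$.

To prove (10), take $\zeta=1-r/(J+1)$. Since $\operatorname{sym}B(0)\ge I$, all singular values of $B(0)$ are at least one, so $|\det B(0)|\ge1$. On $[0,r/(J+1)]$ we have $|B'|\le2\kappa/\zeta$. At any point of $\Sigma$, at most $J$ coordinates exceed $r/(J+1)$. Since $\Gamma,\kappa\ge1$, (9) and Hadamard's inequality give
$$1\le\Big(\frac{2\kappa}\zeta\Big)^n\,\Gamma^J\,\frac{r^n}{(n+1)!},$$
which is (10).

**(c)** The lower bound is (10). For the upper bound use (6) with $J=\lfloor r\rfloor$, $m=\lceil n/J\rceil$, $\gamma=r/J-1>0$ and $\vartheta=\ln\kappa$. By (8),
$$\ln\Gamma\le m\ln m+O(m)=J^{-1}\ln n!+O(n).\qquad∎$$

## Appendix C. Proof of Theorem 3

For (a), use (11) with $J=1$, $m=n$, $\vartheta=\frac12\ln\kappa$ and any $\gamma>0$. The resulting pair has period $1+\gamma$ and is $(\rho,\kappa)$-admissible for all small $\rho$. Together with (3), this proves (a).

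For (b), put
$$\Lambda=\ln(1/\rho),\qquad\beta=\ln\kappa,\qquad X=\ln(e\Lambda/\beta).$$
Then $\ln2\le\beta\le\Lambda$, $1\le X\le\Lambda/\beta$ and $N=\Lambda/X$.

### C.1. Upper bound

Suppose $N\ge80$. Take $m=\lfloor N/80\rfloor\ge N/160$, $J=\lceil n/m\rceil$, $\gamma=1$ and $\vartheta=\beta/10$. Then
$$\frac{4e(m+1)}\vartheta\le\frac{80em}\beta\le e^X,\qquad m\le mX\le\frac\Lambda{80}.$$
Therefore
$$\eta\le e^{-\Lambda}e^{4\vartheta}e^me^{mX}\le e^{-\Lambda/2}\le e^{-40}.$$
Since $\kappa\ge2$, it follows that $(e^\vartheta+\eta)/(1-\eta)\le\kappa$. By (11) there is an admissible pair of period $2J\le2+320n/N$.

Suppose $N<80$. Use $n+1$ slots of length 2, on which $S$ equals $0,e_1,\dots,e_n$. Let $M$ vanish on the first half of each slot. On the second halves let it equal $-\varepsilon\sum_ie_i,\ \varepsilon e_1,\dots,\varepsilon e_n$, respectively. Then $A[d]=I$ for every $d$, and the period is $2n+2\le2+160n/N$.

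### C.2. Lower bound

Fix any $(\rho,\kappa)$-admissible pair. By (3), $\varepsilon>1$. We must show that $nX\le1200\,\varepsilon\Lambda$.

The gain $\Gamma$ may be arbitrarily large, so (10) does not help directly. The rate bound controls only the products $M(t)S'(\tau)^{\rm T}$ with $t-\tau$ in the uncertainty range. We first establish this control, and then build a determinant that involves only those products.

**Step 1: mixtures of slow delays.** Let $w(t,u)$ be real and $C^1$ on $\mathbb R\times[0,1]$, with $w(t,0)=w(t,1)=0$ and $|\partial_tw|,|\partial_uw|\le1$. We claim that
$$\Big|\frac1\varepsilon\int_0^\varepsilon\!\!\int_0^1\partial_uw(t,u)\,M(t)S^{\rm T}(t-u)\,du\,dt\Big|\le\frac{2\kappa}\rho.\tag{c.1}$$
Let $P(t,u)=u\pm\rho w(t,u)/2$. Then $P(t,\cdot)$ maps $[0,1]$ onto itself, with $\partial_uP\ge1/2$ and $|\partial_tP|\le\rho/2$. For each $\xi\in[0,1]$, the equation $P(t,d_\xi(t))=\xi$ thus defines a delay $d_\xi\in\mathcal D_\rho$. A change of variable gives
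$$\int_0^1A[d_\xi]\,d\xi=\frac1\varepsilon\int_0^\varepsilon\!\!\int_0^1\partial_uP(t,u)\,M(t)S^{\rm T}(t-u)\,du\,dt.$$
The left side has norm at most $\kappa$. Subtracting the identities for the two signs proves (c.1).

**Step 2: smoothing.** Let $b=32\beta$. Define the probability density
$$\phi(\alpha)=c\big(e^{b\min\{\alpha,\,1/4-\alpha\}}-1\big)\quad\text{on }[0,1/4],$$
with $\phi=0$ elsewhere. With $y=b/8=4\beta$, the normalization reads
$$\frac4c=\frac{e^y-1}y-1\ge e^{y/2}-1=\kappa^2-1\ge\kappa.$$
Hence
$$|\phi'|=b(\phi+c)\le b(\phi+4/\kappa)\ \text{ a.e. on }[0,1/4],\qquad\int|\phi'|\le2b.\tag{c.2}$$
Set
$$\tilde M(t)=\frac1\varepsilon\int\phi(\alpha)M(t+\alpha)\,d\alpha,\qquad\tilde S(t)=\int\phi(\alpha)S(t-\alpha)\,d\alpha.$$
Then $\tilde S$ is $C^1$. Define
$$F(u)=\operatorname{sym}\int_0^\varepsilon\tilde M(t)\tilde S^{\rm T}(t-u)\,dt=\iint\phi(\alpha)\phi(\alpha')\operatorname{sym}A(u+\alpha+\alpha')\,d\alpha\,d\alpha'.$$
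For $u\in[0,1/2]$, the matrix $\operatorname{sym}A$ in this integral lies between $I$ and $\kappa I$. So $F(u)\ge I$. Moving the derivative onto $\phi$ and using (c.2), we get
$$\pm F'(u)\le bF(u)+bI\le2bF(u).$$
Gronwall's inequality, applied to each quadratic form, yields
$$\pm F'(u)\le2be^{2bu}F(0),\qquad0\le u\le1/2.\tag{c.3}$$

For a complex measurable $f$ with $|f|\le1$, define
$$T[f]=\int_0^\varepsilon\!\!\int_0^{1/2}f(t,u)\,\tilde M(t)\tilde S'(t-u)^{\rm T}\,du\,dt.$$
Extend $f$ periodically in $t$ and by zero in $u$. Then $T[f]$ equals the matrix inside the norm in (c.1) for
$$w(t,u)=\iint\phi(\alpha)\phi(\alpha')f(t-\alpha,u-\alpha-\alpha')\,d\alpha\,d\alpha'.$$
This $w$ is $C^1$ and vanishes at $u=0$ and $u=1$. By (c.2), $|\partial_uw|\le2b$ and $|(\partial_t+\partial_u)w|\le2b$. Applying (c.1) to the real and imaginary parts of $w/(4b)$ gives
$$|T[f]|\le G\triangleq16b\kappa/\rho.\tag{c.4}$$

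**Step 3: an entire function.** Let $K=\lceil4\varepsilon\rceil<5\varepsilon$, $l=\varepsilon/K\in(1/5,1/4]$ and $I_j=[jl,(j+1)l)$. We have
$$3KX\le15\varepsilon\Lambda/\ln2\le22\,\varepsilon\Lambda,\tag{c.5}$$
so we may assume $n>3K$.

Choose $Q\in\mathbb R^{n\times(n-K)}$ with $\tilde S^{\rm T}(jl)Q=0$ for $0\le j<K$ and $Q^{\rm T}F(0)Q=I$. Since $F(0)\ge I$, we have $|Q|\le1$. Define the entire functions
$$V(s)=\sum_{j=0}^{K-1}\int_{I_j}\int_{jl}^te^{-s(t-\tau)}\tilde M(t)\tilde S'(\tau)^{\rm T}d\tau\,dt,\qquad\Psi(s)=\det\operatorname{sym}\big(Q^{\rm T}V(s)Q\big).$$
At $s=0$, the inner integral is $\tilde M(t)(\tilde S(t)-\tilde S(jl))^{\rm T}$. The choice of $Q$ gives $\Psi(0)=1$.

We will use the following consequence of the singular value decomposition. Suppose a matrix of order $p$ has norm at most $C_1$ and lies within $C_2$ of a matrix of rank at most $p'\le p$. Then its determinant has modulus at most $C_1^{p'}C_2^{p-p'}$.

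**Step 4: growth on the left.** Let $\operatorname{Re}s\le0$. Write each triangle in $V(s)$ as the square $I_j\times I_j$ minus the triangle $\tau>t$. The integral over a square factorizes, so it has rank at most one, and its norm is $O(e^{l|\operatorname{Re}s|})$. The integrals over $\tau>t$ are bounded uniformly in $s$.

After symmetrization, the unbounded part has rank at most $2K$. Hence
$$|\Psi(s)|=O\big(e^{2Kl|\operatorname{Re}s|}\big)=O\big(e^{2\varepsilon|\operatorname{Re}s|}\big).$$
Also $V$ is bounded for $\operatorname{Re}s\ge0$. So $e^{2\varepsilon s}\Psi(s)$ is bounded on each half-plane $\operatorname{Re}s\le R$, $R>0$.

By the Phragmén–Lindelöf principle, a bounded holomorphic function on a closed half-plane is bounded by its supremum on the boundary line. Therefore
$$1\le e^{2\varepsilon R}\sup_{\operatorname{Re}s=R}|\Psi(s)|.\tag{c.6}$$

**Step 5: smallness on the right.** Let $\operatorname{Re}s=R>2b$. For $t\in I_j$, split the integral $T[e^{-su}]$ according to whether $\tau=t-u$ lies in $I_j$, in $I_{j-1}$, or earlier:
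$$T[e^{-su}]=V(s)+Z(s)+Y(s).$$
These matrices have the following properties.

- Since $2l\le1/2$, each rectangle $I_j\times I_{j-1}$ lies wholly in the domain of integration. Its integral factorizes, so $\operatorname{rank}Z\le K$.
- In $Y$ we have $u>l>1/5$. So (c.4) gives $|Y|\le Ge^{-R/5}$. It also gives $|V|\le G$.
- We have $\operatorname{sym}T[e^{-su}]=-\int_0^{1/2}e^{-su}F'(u)\,du$. So (c.3) gives $|Q^{\rm T}(\operatorname{sym}T[e^{-su}])Q|\le2b/(R-2b)$.

Thus $\operatorname{sym}(Q^{\rm T}VQ)$ has norm at most $G$ and lies within
$$\eta_0=\frac{2b}{R-2b}+Ge^{-R/5}$$
of a matrix of rank at most $2K$. With (c.6), this gives
$$1\le e^{2\varepsilon R}\,G^{2K}\,\eta_0^{\,n-3K}.\tag{c.7}$$

**Step 6: choice of $R$.** Since $G=512\beta\kappa/\rho$ and $\ln2\le\beta\le\Lambda$, we have $\ln G\le12\Lambda$. Take $R=512\Lambda$. Then
$$\eta_0\le\frac\beta{7\Lambda}+e^{-90\Lambda}\le\frac\beta{7\Lambda}+\frac\beta{60\Lambda}\le\frac\beta{e\Lambda}=e^{-X}.$$
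Taking logarithms in (c.7) gives
$$(n-3K)X\le1024\,\varepsilon\Lambda+120\,\varepsilon\Lambda.$$
Adding (c.5) yields $nX\le1166\,\varepsilon\Lambda$. This proves the lower bound in (12). ∎
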